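# Stochastic Policy Gradient Methods without the Bias Floor: Sharp Rates over All Policy Parameterizations

Claude

*Autonomous unpublished manuscript*

## Abstract

Global guarantees for policy gradient (PG) methods with Fisher-non-degenerate policies hold up to a bias floor, which is usually attributed to limited expressivity. We determine what the best parameterization can achieve when this floor counts as error. First, on continuous-action tasks with $q$ unknown parameters, we prove lower bounds for *every* $d$-parameter policy class with bounded, Lipschitz score. For almost every task, the inequality $\|\nabla J\|\ge c(J^*-J)^\beta$ fails along every gradient trajectory unless $\beta\ge 1+\frac{q}{2(d-1)}$, whereas existing analyses need $\beta=1$. With their published step-sizes, N-PG-IGT and N-HARPG need a number of episodes exponential in a power of $1/\varepsilon$. The sample complexity exponent of HARPG rises from $2$ to at least $2+\frac{2q}{d-1}$, and to at least $4$ for tame classes, such as those given by finite neural networks of any size. Second, we construct Fisher-non-degenerate classes showing that the domination exponent and both HARPG exponents are sharp. The general construction is fractal, and it converges polynomially faster than any tame class.

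## 1 Introduction

The global analysis of PG methods in continuous state and action spaces rests on one inequality. For a Fisher-non-degenerate (FND) class with score bounded by $M_g$, Fisher eigenvalues at least $\mu_F$ and transfer error $\varepsilon_{\rm bias}$, it reads (Liu et al., 2020; Ding et al., 2022)

$$J^*-J(\theta)\le \frac{M_g}{\mu_F}\|\nabla J(\theta)\|+\frac{\sqrt{\varepsilon_{\rm bias}}}{1-\gamma}.\tag{1}$$

The last term is the *bias floor*. Fatkhullin, Barakat, Kireeva and He (2023), henceforth FBKH, showed that simple momentum methods come within $\varepsilon$ of it. N-PG-IGT needs $\tilde O(\varepsilon^{-2.5})$ episodes, and the Hessian-aided methods HARPG and N-HARPG need $\tilde O(\varepsilon^{-2})$.

The exponent $2$ is optimal in the worst case (Cesani et al., 2026), so what remains to be improved is the floor. Naskar et al. (2026) observed that if (1) holds at every parameter, then every policy already lies within the floor. The natural response is to require (1) only where the algorithm goes, and to choose a class rich enough for the floor to vanish. This works for finite bandits with softmax policies (Mei et al., 2020). For the continuous problems that motivate FND policies, it raises the following question:

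> *If the policy class is chosen as well as possible, how fast do these methods approach the optimal return itself?*

Table 1 gives the answer. Even a class that approximates every optimal policy must keep distinct near-deterministic policies far apart in $\mathbb R^d$, and this limits the rate.

**Table 1.** Domination exponents and sample complexities for the tasks of Section 2.1, with $d\ge q+1$ and the step-sizes of FBKH. The new exponents in the first and last columns are exact infima. The new entries in the middle column are lower bounds.

| | Exponent $\beta$ | N-PG-IGT, N-HARPG | HARPG |
|---|---|---|---|
| Up to the floor (FBKH) | $1$ | $\varepsilon^{-2.5}$, $\varepsilon^{-2}$ | $\varepsilon^{-2}$ |
| No floor, best class (new) | $1+\frac{q}{2(d-1)}$ | $\exp(c\varepsilon^{-q/(2d)})$ | $\varepsilon^{-2-\frac{2q}{d-1}}$ |
| No floor, best tame class (new) | $3/2$ | $\exp(c\varepsilon^{-1/2})$ | $\varepsilon^{-4}$ |

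### 1.1 Summary of contributions

- We find the best gradient domination exponent that a $d$-parameter class can have (Theorems 1 and 5). In particular, for almost every task, restricting (1) to a superlevel set, or even to one gradient trajectory, does not remove its floor.
- We prove lower bounds for the three methods of FBKH over all regular classes (Theorems 2 and 3). Retuning HARPG within its polynomial stability range does not restore the exponent $2$ (Theorem 4).
- We construct classes that match the bounds for HARPG on every task of the family, with high probability (Theorem 5).

### 1.2 Related work

**Lower bounds under gradient domination.** Cesani et al. (2026) prove an $\Omega(\varepsilon^{-2})$ bound for policy optimization. Masiha et al. (2026) localize domination to the initial level set and prove $\Omega(\varepsilon^{-3})$ for gradient-only oracles. These works assume domination and select a hard landscape. Here the tasks are simple and fixed, and the parameterization is selected in the learner's favor. The closest result is that of Naskar et al. (2026). It uses (1) near the worst policies, so it does not apply to localized assumptions, and it gives no rates.

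**Specific parameterizations.** Mei et al. (2020) and Li et al. (2021) prove lower bounds for softmax PG in finite MDPs. Montenegro et al. (2024) approach deterministic policies by tuning the exploration variance to $\varepsilon$. Our classes are fixed independently of $\varepsilon$.

**Techniques.** Our counting argument is in the spirit of quantitative Sard theory (Yomdin and Comte, 2004). The folded class is inspired by Whitney's (1935) arc of critical points and by snowflake embeddings (Assouad, 1983). The Lyapunov function is a weighted form of that of FBKH. Theorem 4 combines the usual virtual iterates for momentum methods with a convex test function, as in the occupation estimates of Alexandrov and Krylov (Krylov, 1980).

## 2 Preliminaries

### 2.1 Problem formulation

A *task* $x$ is an MDP whose episodes end after at most $H$ actions, with time included in the state. Tasks are drawn from a distribution $\nu$. They share their state space, action space and reward bound, and depend measurably on $x$. The policy class $(\pi_\theta)_{\theta\in\mathbb R^d}$, with $d\ge2$, may depend on $\nu$ but not on $x$. We write

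$$\delta_x(\theta)=J_x^*-J_x(\pi_\theta),$$

where $J_x^*$ is the optimal return over all policies. We often omit $x$.

The family is *$q$-dimensional* if, for every policy $\pi$ and every $\varepsilon>0$,

$$\nu\{x: J_x^*-J_x(\pi)\le\varepsilon\}\le C_\nu\,\varepsilon^{q/2}.\tag{2}$$

This is the scaling obtained when the optimal controller has $q$ unknown parameters and the loss is locally quadratic.

**Reaching tasks.** The target $x$ is uniform in the unit ball of $\mathbb R^q$. The initial state $s$ is $0$ with probability $1/2$, and is otherwise uniform on $(0,1]$. The agent takes one action $a\in\mathbb R^q$ and receives

$$\xi-2\cdot\mathbf 1_{\{s=0\}}\,\phi(a-x),\qquad \phi(z)=\frac{\|z\|^2}{1+\|z\|^2},$$

where $\xi$ is an independent fair sign. Thus $\delta_x(\theta)=\mathbb E_{a\sim\pi_\theta(\cdot|0)}\phi(a-x)$. For $r\le1$, Markov's inequality gives

$$J_x^*-J_x(\pi)\le r^2/6\quad\Longrightarrow\quad \pi\big(\|a-x\|<r\mid 0\big)\ge 2/3.\tag{3}$$

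Any two targets satisfying the right side are within $2r$ of each other, so (2) holds.

### 2.2 Policy gradient methods

Let $g(\theta)$ and $B(\theta)$ be the unbiased one-episode estimators of $\nabla J(\theta)$ and $\nabla^2J(\theta)$ used by FBKH. All methods start from $\theta_0=0$, and $\delta_t=\delta(\theta_t)$. HARPG sets $d_0=g(\theta_0)$ and iterates

$$\theta_{t+1}=\theta_t+\gamma_td_t,\qquad d_{t+1}=(1-\eta_{t+1})\big(d_t+B(\hat\theta_{t+1})(\theta_{t+1}-\theta_t)\big)+\eta_{t+1}g(\theta_{t+1}).$$

Here $\hat\theta_{t+1}$ is uniform on $[\theta_t,\theta_{t+1}]$, and the two episodes are independent. We consider the schedules

$$\gamma_t=\gamma_0\Big(\frac2{t+2}\Big)^{p},\qquad \eta_t=\Big(\frac2{t+2}\Big)^{p'}.\tag{4}$$

The *published schedule* is $(p,p')=(1/2,1)$, and $p'=0$ gives Vanilla-PG. N-PG-IGT and N-HARPG take normalized steps of length $\bar\gamma/(t+2)$, where $\bar\gamma=6M_g/\mu_F$. A rate $\delta_t=O(t^{-\alpha})$ corresponds to the *sample complexity exponent* $1/\alpha$.

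## 3 Folded Location–Scale Policies

**Motivation.** A policy with spread $\omega$ serves the targets within distance about $\omega$ of its center, so about $\omega^{-q}$ such policies are needed. A bounded score keeps their parameters a constant distance apart. The obvious design stores them on a flat $q$-dimensional sheet at distance $R=1/\omega$ from the origin. We fold this sheet until it nearly fills a $(d-1)$-dimensional region, which gives $\omega=R^{-k}$ with $k$ close to $(d-1)/q$. Away from the sheet the policy is made more diffuse. This keeps the score bounded and pushes the iterates back toward the sheet.

Let $n=d-1\ge q$, and fix either $k=1$ or $1<k<n/q$. Write $u=(u^\parallel,u^\perp)\in\mathbb R^q\times\mathbb R^{n-q}$ and $\mathcal C=\{u:\|u^\perp\|_\infty\le1\}$.

**Lemma 1 (Unfolding map).** *There are $N\ge2$ and a smooth family $(h_\zeta)_{\zeta\in[0,1]}$ of diffeomorphisms of $\mathbb R^n$ with the following properties.*

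1. *$h_\zeta=\mathrm{id}$ for $\zeta$ near $0$, and $h_\zeta=h_1$ for $\zeta$ near $1$. Outside $\mathcal C$, every $h_\zeta$ is the identity.*
2. *$h_\zeta-\mathrm{id}$ and $h_\zeta^{-1}-\mathrm{id}$ are bounded, as are all their derivatives in $(\zeta,u)$.*
3. *Put $\Phi=Nh_1$. If $\Phi(u)\in\mathcal C$, the singular values of $D\Phi(u)$ lie in $[2,N^{1/k}]$.*

For $k=1$ we take $N=2$ and $h_\zeta=\mathrm{id}$. The general case is proved in Appendix F. Define the diffeomorphisms

$$\Psi_{j+\zeta}=N^{-j}h_\zeta\circ\Phi^j\quad(j\in\mathbb Z_{\ge0},\ \zeta\in[0,1]),\qquad \Psi_\ell=\mathrm{id}\quad(\ell\le0).$$

By property 1, $\Psi_\ell(u)$ is smooth in $(\ell,u)$.

**The class $\Pi_k$.** Write $\theta=(\theta^{(0)},\theta')\in\mathbb R\times\mathbb R^n$. The constants $Q$ (large) and $c_*\in(0,1]$ (small) are fixed in Appendix E. Let $R>0$ solve $R-1/R=c_*\theta^{(0)}$, and set

$$\omega=R^{-k},\quad \ell=k\log_NR,\quad u=\frac{Q\,\theta'}{\sqrt{1+R^2+\|\theta'\|^2}},\quad (m,y)=\Psi_\ell(u),\quad \sigma=\sqrt{\omega^2+\|y\|^2},$$

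where $m\in\mathbb R^q$. Let $Z$ have the Student density proportional to $(1+\|z\|^2)^{-(q+3)/2}$, so that $\mathbb E\|Z\|^2=q$. The policy plays

$$a=m+\sigma Z\ \text{ if } s=0,\qquad a=\big(\langle\theta,(s,s^2,\dots,s^d)\rangle,0,\dots,0\big)+Z\ \text{ if } s>0.$$

The states $s>0$ do not affect $J$. They supply Fisher non-degeneracy, and with it gradient noise in every direction.

## 4 Global Convergence Analysis

### 4.1 Assumptions

The three assumptions below are those that FBKH impose on the policy class. The first is in force throughout.

**Assumption 1 (Regularity).** The density $\pi_\theta(a|s)$ is positive and $C^2$ in $\theta$, with $\|\nabla\log\pi_\theta\|\le M_g$ and $\|\nabla^2\log\pi_\theta\|\le M_h$.

**Assumption 2.** $\nabla^2\log\pi_\theta(a|s)$ is Lipschitz in $\theta$, uniformly in $(s,a)$.

**Assumption 3 (FND).** On the reaching tasks, $\mathbb E[\nabla\log\pi_\theta\,\nabla\log\pi_\theta^\top]\succeq\mu_FI$ for all $\theta$.

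Under Assumption 1, $g$ and $B$ are uniformly bounded. Fix $G$ and $L$ with $\|g\|\le G$ and $\mathbb E\|B\|^2\le L^2$. We always run HARPG with $0<\gamma_0\le1/(4L)$, which is implied by the step-size restriction in FBKH's proof.

A class for the reaching tasks is *tame* if its Lebesgue density $(\theta,a)\mapsto\pi_\theta(a|0)$ is definable in an o-minimal expansion of the real field. This includes Cauchy, Student and logistic policies whose location and scale are computed by a finite network with tanh, sigmoid or softplus units.

The following lemma underlies all our lower bounds.

**Lemma 2 (Counting).** *Consider a $q$-dimensional family. Then*

$$\delta_x(\tilde\theta)\le \mathrm e^{HM_g\|\tilde\theta-\theta\|}\,\delta_x(\theta),\qquad \|\nabla J_x\|\le HM_g\delta_x.\tag{5}$$

*Moreover, the $\nu$-measure of the tasks with $\delta_x(\theta)\le\varepsilon$ for some $\theta\in\Theta$ is at most*

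1. *$C_\nu(1+2HM_gR)^d(\mathrm e\varepsilon)^{q/2}$, if $\Theta$ is the centered ball of radius $R$;*
2. *$CR^{d-1}\varepsilon^{q/2}$, if $\Theta$ is the centered sphere of radius $R\ge1$;*
3. *$C(R^q\varepsilon^{q/2}+\varepsilon^{1/2})$, if $\Theta$ is the centered ball of radius $R\ge1$ and the class is tame.*

We set $k_*=(d-1)/q$. For tame classes on the reaching tasks, **Theorems 1 and 3 also hold with $k_*=1$**, whatever the value of $d$.

### 4.2 Limits of gradient domination

**Theorem 1 (Domination exponent).** *For almost every task in a $q$-dimensional family, the following holds. If $\|\nabla J\|\ge c\,\delta^\beta$ along some forward trajectory of $\dot\theta=\nabla J(\theta)$, with $c>0$, then $\beta\ge1+1/(2k_*)$.*

The constant $c$ and the starting point may depend on the task. The derivation of (1) at $\theta$ uses its assumptions only at $\theta$. Hence, for almost every task, FND and zero transfer error cannot both hold on any nonempty superlevel set.

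### 4.3 Convergence analysis of N-PG-IGT and N-HARPG

**Theorem 2 (Normalized methods).** *Consider a $q$-dimensional family and any method with $\|\theta_{t+1}-\theta_t\|\le\bar\gamma/(t+2)$. For each $T\ge2$ there is a set of tasks of measure at least $1/2$ on which every run satisfies*

$$\delta_T\ge \mathrm e^{-1}(2C_\nu)^{-2/q}\big(1+2HM_g\bar\gamma\log(T+1)\big)^{-2d/q}.$$

*For a tame class on the reaching tasks, the bound may be replaced by $c(\log T)^{-2}$.*

### 4.4 Convergence analysis of HARPG

**Theorem 3 (Published schedule).** *Run HARPG with the published schedule on a $q$-dimensional family, and let $0<1/\alpha<2+2/k_*$. For almost every task, the event $\{\delta_t=O(t^{-\alpha})\}$ has probability zero, and $\mathbb E\delta_t$ is not $O(t^{-\alpha})$.*

Larger steps travel farther. Under FND they also spread the iterates in every direction, so each task needs more room in parameter space.

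**Theorem 4 (Retuned schedules).** *Let Assumption 3 hold, and run HARPG on the reaching tasks with any schedule (4) such that $0\le p'\le\min\{1,2p\}$. Let $0<1/\alpha<2+q/(2d)$. For almost every task, $\{\delta_t=O(t^{-\alpha})\}$ has probability zero.*

The condition $p'\le2p$ is the stability relation $\gamma_t^2=O(\eta_t)$.

**Theorem 5 (Convergence with folded policies).** *The class $\Pi_k$ satisfies Assumptions 1–3, and $\Pi_1$ is tame. On every reaching task the following hold, with constants independent of the target.*

1. *Along the gradient flow from $0$, $\|\nabla J\|\ge c\,\delta^{1+1/(2k)}$.*
2. *Let $1/\alpha>2+2/k$ and $p_0\in(0,1)$. For all sufficiently small $\gamma_0$, HARPG with the published schedule satisfies $\delta_t\le Ct^{-\alpha}$ for all $t\ge1$, with probability at least $1-p_0$.*

**Corollary 1.** *Consider the reaching tasks with $d\ge q+1$. Over classes satisfying Assumptions 1–3, the infimum of the domination exponent is $1+\frac{q}{2(d-1)}$. The infimum of the sample complexity exponent of HARPG with the published schedule is $2+\frac{2q}{d-1}$. Over tame classes, these infima are $3/2$ and $4$.*

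In particular, a folded class with $q+2$ parameters is polynomially faster than every tame class of any size.

## 5 Concluding Remarks

On a continuum of tasks, no fixed class with bounded score makes the guarantees of FBKH hold with a zero floor. For their key inequality, and for HARPG with its published schedule, we have found the exact exponents that replace theirs.

The rates are asymptotic, and their constants depend on the class. If the schedule is also optimized, Theorems 4 and 5 place the best exponent between $2+\frac q{2d}$ and $2+\frac{2q}{d-1}$, and we have not closed this gap. Our algorithmic bounds do not cover retuned normalized methods, preconditioned methods, unbounded scores, or classes that grow as $\varepsilon$ decreases.

## References

- P. Assouad. Plongements lipschitziens dans $\mathbb R^n$. *Bull. Soc. Math. France*, 1983.
- Y. Brenier. Polar factorization and monotone rearrangement of vector-valued functions. *Comm. Pure Appl. Math.*, 1991.
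- L. Cesani, M. Papini, M. Restelli. Variance-reduced policy gradient is nearly minimax-optimal. arXiv:2610.13692, 2026.
- Y. Ding, J. Zhang, J. Lavaei. On the global optimum convergence of momentum-based policy gradient. *AISTATS*, 2022.
- L. van den Dries. *Tame Topology and O-minimal Structures*. Cambridge, 1998.
- I. Fatkhullin, A. Barakat, A. Kireeva, N. He. Stochastic policy gradient methods: improved sample complexity for Fisher-non-degenerate policies. *ICML*, 2023.
- M. Hirsch. *Differential Topology*. Springer, 1976.
- N. Krylov. *Controlled Diffusion Processes*. Springer, 1980.
- G. Li, Y. Wei, Y. Chi, Y. Chen. Softmax policy gradient methods can take exponential time to converge. arXiv:2102.11270, 2021.
- Y. Liu, K. Zhang, T. Başar, W. Yin. An improved analysis of (variance-reduced) policy gradient and natural policy gradient methods. *NeurIPS*, 2020.
- S. Masiha, N. Kiyavash, P. Thiran. Sharp first-order lower bounds under α-Polyak–Łojasiewicz conditions. arXiv:2606.28278, 2026.
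- R. McCann. A convexity principle for interacting gases. *Adv. Math.*, 1997.
- J. Mei, C. Xiao, C. Szepesvári, D. Schuurmans. On the global convergence rates of softmax policy gradient methods. *ICML*, 2020.
- A. Montenegro, M. Mussi, A. M. Metelli, M. Papini. Learning optimal deterministic policies with stochastic policy gradients. *ICML*, 2024.
- A. Naskar et al. Beyond uniform Fisher non-degeneracy: exploratory compatible regression for policy optimization. arXiv:2612.38297, 2026.
- H. Robbins, D. Siegmund. A convergence theorem for non negative almost supermartingales and some applications. In *Optimizing Methods in Statistics*, 1971.
- H. Whitney. A function not constant on a connected set of critical points. *Duke Math. J.*, 1935.
- Y. Yomdin, G. Comte. *Tame Geometry with Application in Smooth Analysis*. Springer, 2004.

# Appendix

## A Notation and Useful Lemmas

The positive constants $c,C$ may change from line to line and are uniform over tasks. Constants in an $O(\cdot)$ statement about one run may depend on that run. We write $\mathbb E_t$ for expectation given the history through $d_t$.

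**Proof of Lemma 2.** The performance difference identity gives

$$\delta(\theta)=\mathbb E_\theta\sum_h\gamma^h\big(V^*(s_h)-Q^*(s_h,a_h)\big).$$

The integrand is nonnegative and does not depend on $\theta$. The likelihood ratio of an episode is at most $\mathrm e^{HM_g\|\tilde\theta-\theta\|}$, which proves (5).

Cover $\Theta$ by balls of radius $1/(HM_g)$. The ball needs at most $(1+2HM_gR)^d$ of them, and the sphere at most $CR^{d-1}$. If $\delta_x\le\varepsilon$ somewhere in one of these balls, then $\delta_x\le\mathrm e\varepsilon$ at its center. Items 1 and 2 follow from (2).

For item 3 we use the following facts (van den Dries, 1998; Yomdin and Comte, 2004, Chapters 3–5).

- Definable families of nonempty sets have definable selections.
- Definable maps do not increase dimension, and a definable subset of $\mathbb R^q$ has boundary of dimension less than $q$.
- In a definable family of subsets of a fixed ball, each member of dimension at most $l$ is covered by $Cr^{-l}$ balls of radius $r\le1$, with $C$ uniform over the family.

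We may assume that $r=\sqrt{6\varepsilon}\le1$. Let $v_r$ be the volume of a ball of radius $r$ in $\mathbb R^q$, and put

$$\mathcal D=\{a:\ \|a\|\le2,\ \pi_\theta(a|0)\ge1/(2v_r)\text{ for some }\|\theta\|\le R\}.$$

By (3), every task being counted lies within $r$ of $\mathcal D$.

Select a witness $\theta(a)$ for $a\in\mathcal D$, definably in $(a,R,r)$. For fixed $(R,r)$ its range has dimension at most $q$. After rescaling by $R$, the third fact covers this range by $CR^q$ unit balls. If $\theta(a)$ lies in the ball centered at $\bar\theta$, then $\pi_{\bar\theta}(a|0)\ge \mathrm e^{-M_g}/(2v_r)$. Such actions have total volume at most $2\mathrm e^{M_g}v_r$, so $\operatorname{vol}\mathcal D\le C(Rr)^q$.

The $r$-neighborhood of $\partial\mathcal D$ has volume at most $Cr^{1-q}r^q=Cr$. Adding the two volumes proves item 3. ∎

**Lemma 3.** *For almost every task, no sequence with bounded increments satisfies both $\delta(\theta_t)\to0$ and $\delta(\theta_t)=O((1+\|\theta_t\|)^{-2k})$ with $k>k_*$.*

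*Proof.* Fix a rational $k>k_*$ and an integer $A$. For integers $R\ge1$, let $X_R$ be the set of tasks with $\min_{\|\theta\|=R}\delta_x(\theta)\le AR^{-2k}$. Item 2 of Lemma 2, or item 3 in the tame case, gives $\nu(X_R)\to0$. Hence $\liminf_RX_R$ is null. Discard these countably many null sets, and also the set $\{x:\delta_x(0)=0\}$, which is null by (2).

Suppose that a remaining task admits such a sequence, with $k$ rational without loss of generality. By (5), $\|\theta_t\|\to\infty$. For each large $R$, the first iterate of norm at least $R$ lies within a bounded distance of the sphere of radius $R$. By (5) again, there is an $A$ such that $x\in X_R$ for all large $R$. This is a contradiction. ∎

We record two facts about HARPG. First, the error $e_t=d_t-\nabla J(\theta_t)$ obeys

$$e_{t+1}=(1-\eta_{t+1})e_t+\chi_{t+1},\qquad \mathbb E_t\chi_{t+1}=0,\qquad \mathbb E_t\|\chi_{t+1}\|^2\le G^2\eta_{t+1}^2+L^2\gamma_t^2\|d_t\|^2.\tag{6}$$

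Indeed, the Hessian-vector product has conditional mean $\nabla J(\theta_{t+1})-\nabla J(\theta_t)$. Thus $\chi_{t+1}$ is the sum of two conditionally independent terms: $\eta_{t+1}$ times the centered gradient estimate, and $1-\eta_{t+1}$ times the centered Hessian-vector product.

Second, $J$ is $L$-smooth. For any vector $\mathbf d$ and any $0<\bar\eta\le1/(4L)$, this gives

$$\delta(\theta+\bar\eta\mathbf d)\le\delta(\theta)-\frac{\bar\eta}2\Big(\|\nabla J(\theta)\|^2+\tfrac34\|\mathbf d\|^2-\|\mathbf d-\nabla J(\theta)\|^2\Big).\tag{7}$$

## B Proofs of Theorems 1 and 2

**Theorem 1.** Suppose that the inequality holds with $\beta<1+1/(2k_*)$. Since $\delta$ is bounded, we may increase $\beta$ and assume that $\beta>1$. Then $\dot\delta\le-c^2\delta^{2\beta}$, so $\delta\to0$.

The derivative of $\delta^{1-\beta}$ with respect to arc length is at least $c(\beta-1)$. Hence $\delta=O((1+\|\theta\|)^{-1/(\beta-1)})$ along the trajectory. Since $\nabla J$ is bounded, sampling at integer times contradicts Lemma 3. ∎

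**Theorem 2.** Every run has $\|\theta_T\|\le\bar\gamma\log(T+1)$. Apply item 1 of Lemma 2 with the $\varepsilon$ that makes its bound equal to $1/2$. For tame classes, apply item 3 with $\varepsilon=c(\log T)^{-2}$. ∎

## C Proof of Theorem 3 (Published Schedule)

Fix $b\in(0,1)$. For $t\ge-1$, put $\lambda_t=\gamma_0\sqrt{(t+2)/2}$ and $w_t=(1+\lambda_t)^b$. For $t\ge0$ we have

$$\lambda_t\eta_t=\gamma_t,\qquad\lambda_t\gamma_t=\gamma_0^2,\qquad \frac{\gamma_t}4\le\lambda_t-\lambda_{t-1}\le\frac{\gamma_t}2,\qquad w_t-w_{t-1}\le\frac{w_t\gamma_t}{1+\lambda_t}.\tag{8}$$

The last inequality uses the mean value theorem and $\lambda_t\le\sqrt2\lambda_{t-1}$. Since $b<1$, the series $\sum_tw_t\gamma_t\eta_t$ converges. When $\gamma_0\le1$, its sum is at most $C_b\gamma_0$.

**Lemma 4.** *Let $Y_t=w_t\lambda_t\|e_t\|^2$ and $V_t=w_{t-1}\delta_t+Y_t$. Then*

$$\mathbb E_tY_{t+1}\le Y_t+w_t\gamma_t\Big(-\tfrac12\|e_t\|^2+\tfrac32G^2\eta_t+\tfrac32L^2\gamma_0^2\|d_t\|^2\Big),\tag{9}$$

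$$\mathbb E_tV_{t+1}\le V_t+w_t\gamma_t\Big(-\tfrac14\|d_t\|^2-\tfrac12\|\nabla J(\theta_t)\|^2+\frac{\delta_t}{1+\lambda_t}+\tfrac32G^2\eta_t\Big).\tag{10}$$

*Proof.* We have $w_{t+1}\lambda_{t+1}\le\frac{t+3}{t+2}w_t\lambda_t$ and

$$\frac{t+3}{t+2}(1-\eta_{t+1})^2=\frac{(t+1)^2}{(t+2)(t+3)}\le1-\frac{\eta_t}2.$$

Together with (6) and (8), this gives (9). Now add $w_t$ times (7) and use (8). The terms in $\|e_t\|^2$ cancel, and the coefficient of $\|d_t\|^2$ is at most $-\frac38+\frac3{32}\le-\frac14$. ∎

**End of the proof of Theorem 3.** Choose $k_*/(k_*+1)<b<\min\{1,2\alpha\}$, and let

$$\mathcal E=\Big\{\sum_{t\ge1}t^{b/2-1}\delta_t<\infty\Big\}.$$

This event contains $\{\delta_t=O(t^{-\alpha})\}$, and it has probability one if $\mathbb E\delta_t=O(t^{-\alpha})$. It therefore suffices to show that $\mathbb P(\mathcal E)=0$ for almost every task.

On $\mathcal E$, the positive increments in (10) are summable. By the theorem of Robbins and Siegmund (1971), almost surely on $\mathcal E$ the sequence $V_t$ converges and $\sum_tw_t\gamma_t\|d_t\|^2<\infty$. Hence the steps are bounded and $\delta_T=O(\lambda_T^{-b})$. By Cauchy–Schwarz and (8),

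$$\sum_{t\le T}\gamma_t\|d_t\|\le\Big(\sum_{t\le T}w_t\gamma_t\|d_t\|^2\Big)^{1/2}\Big(4\int_0^{\lambda_T}(1+\lambda)^{-b}\,d\lambda\Big)^{1/2}.\tag{11}$$

So $\|\theta_T\|=O(\lambda_T^{(1-b)/2})$, and therefore $\delta_T=O((1+\|\theta_T\|)^{-2b/(1-b)})$. Since $b/(1-b)>k_*$, Lemma 3 rules this out. ∎

## D Proof of Theorem 4 (Retuned Schedules)

By decreasing $\alpha$, we may assume that $\alpha<1/2$. Suppose that the theorem fails. Then there are $A,p_0>0$ and a set $X$ with $\nu(X)>0$ such that $\mathbb P(\tau=\infty)\ge p_0$ for all $x\in X$, where

$$\varepsilon_t=A(t+2)^{-\alpha},\qquad\tau=\inf\{t:\delta_t>\varepsilon_t\}.$$

For $t<\tau$, (5) gives $\|\nabla J(\theta_t)\|\le C\varepsilon_t$. We will derive

$$1-2\alpha\ge\frac{\alpha q}{2d},\tag{12}$$

which contradicts the hypothesis on $\alpha$.

**Step 1. Estimation error.** Let $v_t=\mathbb E[\|e_t\|^2;\,t<\tau]$ and $\bar v_t=\eta_t+\varepsilon_t^2$. Since $L^2\gamma_t^2\le\eta_t/16\le3\eta_{t+1}/32$, (6) yields

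$$v_{t+1}\le\big(1-\tfrac{13}{16}\eta_{t+1}\big)v_t+C\eta_{t+1}\bar v_{t+1}.$$

Also $\bar v_t\le\frac{t+3}{t+2}\bar v_{t+1}\le(1+\frac34\eta_{t+1})\bar v_{t+1}$. Induction gives $v_t\le C\bar v_t$.

**Step 2. Virtual iterates.** Define $\Gamma_t=\sum_{j\ge t}\gamma_j\prod_{i=t+1}^j(1-\eta_i)$. Then

$$c\gamma_t/\eta_t\le\Gamma_t\le2\gamma_t/\eta_t.$$

For the lower bound, keep the terms with $j-t\le1/(2\eta_t)$. Each of them is at least $c\gamma_t$. For the upper bound, note that $1/\eta_{t+1}-1/\eta_t\le1/2$, so $2/\eta_t\ge1+(1-\eta_{t+1})\,2/\eta_{t+1}$. Iterate this inequality and use $\gamma_j\le\gamma_t$.

Set $z_t=\theta_t+\Gamma_te_t$. Since $\Gamma_t=\gamma_t+(1-\eta_{t+1})\Gamma_{t+1}$, we have

$$z_{t+1}=z_t+\gamma_t\nabla J(\theta_t)+\Gamma_{t+1}\chi_{t+1}.$$

Step 1 and $\gamma_t^2\le C\eta_t$ give $\mathbb E[\|\Gamma_{t+1}\chi_{t+1}\|^2;\,t<\tau]\le C(\gamma_t^2+\varepsilon_t^2)$. Summing the drifts and the martingale variances, we obtain

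$$\mathbb E\|z_{t\wedge\tau}\|\le CR_T\quad(t\le2T),\qquad R_T=T^{1-\alpha-\min\{p,\alpha\}}.\tag{13}$$

**Step 3. Small steps, $p\ge\alpha$.** Here $\Gamma_T\sqrt{\bar v_T}\le CT^{1/2-\alpha}\le CR_T$, so $\mathbb E[\|\theta_T\|;\,T<\tau]\le CR_T$. By Markov's inequality, each $x\in X$ has a parameter of norm at most $CR_T$ with gap at most $\varepsilon_T$. Lemma 2 gives $\nu(X)\le CR_T^d\varepsilon_T^{q/2}$. Letting $T\to\infty$ proves (12).

**Step 4. Large steps, $p<\alpha$.** Now $\bar v_t\le C\eta_t$. For a large constant $C_1$, each of the events

$$\mathcal G_t=\{t<\tau,\ \|e_t\|\le C_1\sqrt{\eta_t},\ \|z_t\|\le C_1R_T\},\qquad T\le t<2T,$$

has probability at least $p_0/2$. On $\mathcal G_t$ we have $\|d_t\|\le C\sqrt{\eta_t}$ and $\|z_t-\theta_t\|\le C$. Since $g$ and $B$ are bounded, also $\|z_{t+1}-z_t\|\le C$. By (5), for a suitable $C_2$ the unit ball around $z_t$ then lies in

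$$W_x=\{\theta:\ \|\theta\|<C_2R_T,\ \delta_x(\theta)<C_2\varepsilon_T\}.$$

By (2) and Fubini's theorem, some $x\in X$ has $\operatorname{vol}W_x\le CR_T^d\varepsilon_T^{q/2}$. Fix this task, and let $U$ be the convex function of Lemma 8 for $W_x$. Its Lipschitz constant is $L_U\le CR_T\varepsilon_T^{q/(2d)}$.

The independent sign $\xi$ and Assumption 3 give $\operatorname{Cov}(g)\succeq\mu_FI$. The conditional covariance of $z_{t+1}-z_t$ is therefore at least $c\gamma_t^2I$. Using Lemma 8 on $\mathcal G_t$ and convexity elsewhere, we find for $t<\tau$ that

$$\mathbb E_tU(z_{t+1})-U(z_t)\ge c\gamma_t^2\mathbf 1_{\mathcal G_t}-CL_U\gamma_t\varepsilon_t.$$

Sum over $T\le t<2T$ and use (13). This yields

$$T^{1-2p}\le CL_UR_T\le CT^{2-2\alpha-2p-\alpha q/(2d)}.$$

Letting $T\to\infty$ proves (12). ∎

## E Proof of Theorem 5 (Folded Policies)

### E.1 Regularity

Write $\ell_+=\max\{\ell,0\}$.

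**Lemma 5.** *For all $(\ell,u)$ we have $\|\Psi_\ell(u)-u\|\le C$ and $\|(D_u\Psi_\ell)^{-1}\|\le C(N/2)^{\ell_+}$. Moreover, for $1\le i+i'\le3$,*

$$\|\partial_\ell^{i'}D_u^i\Psi_\ell(u)\|\le C\big(N^{-\ell}+\|\Psi_\ell(u)^\perp\|\big)N^{i\ell_+/k}.$$

*Proof.* The case $\ell\le0$ is immediate, so let $\ell=j+\zeta$. The first bound follows by summing the identities $\Psi_{j+\zeta}-\Psi_j=N^{-j}(h_\zeta-\mathrm{id})\circ\Phi^j$.

Let $j'$ be the first index in $\{0,\dots,j\}$ with $\Phi^{j'}(u)\notin\mathcal C$, and put $j'=j$ if there is none. Of the first $j'$ applications of $\Phi$, all but possibly the last land in $\mathcal C$. Lemma 1 therefore gives

$$\|(D\Phi^{j'})^{-1}\|\le C2^{-j'},\qquad\|D^i\Phi^{j'}\|\le CN^{ij'/k}\quad(i=1,2,3).$$

For $i=2,3$, this follows by induction from the chain rule estimate $\|D^i\Phi^{l+1}\|\le N^{1/k}\|D^i\Phi^l\|+CN^{il/k}$, since $N^{1/k}\ge2$. The last application costs only a constant factor.

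If the orbit has not left $\mathcal C$ by time $j$, the claims now follow from the definition of $\Psi_\ell$. Otherwise, recall that $\Phi(u)=Nu$ outside $\mathcal C$, so the orbit never returns. Then $\Psi_\ell=N^{-j'}\Phi^{j'}$ near $(\ell,u)$, and $\|\Psi_\ell(u)^\perp\|>N^{-j'}$. The claims follow again. ∎

**Lemma 6.** *$\Pi_k$ satisfies Assumptions 1–3, and $\Pi_1$ is tame.*

*Proof.* Consider derivatives in $\theta$ of orders one to three. Since $\log R=\operatorname{arsinh}(c_*\theta^{(0)}/2)$, those of $R$ and $\ell$ are bounded, and those of $\omega$ are at most $C\omega$. The vector $u/Q$ is a block of the normalization of $(1,R,\theta')$, so its derivatives are at most $C/(1+R)$. As $N^{\ell_+/k}=\max\{1,R\}$, Lemma 5 and the chain rule bound the derivatives of $(\omega,m,y)$ by $C\sigma$.

Now

$$\log\pi_\theta(a|0)=3\log\|(\omega,y)\|-(q+3)\log\|(\omega,y,m-a)\|+\text{const}.$$

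Both vectors have norm at least $\sigma$, and the $i$-th derivative of $\log\|\cdot\|$ is at most $C\|\cdot\|^{-i}$. Hence the first three derivatives of $\log\pi_\theta(a|0)$ are bounded.

For $s>0$, the policy is a Student location family with bounded linear features, so the same holds. These states contribute to the Fisher matrix a fixed positive multiple of the Gram matrix of $s,\dots,s^d$ in $L^2[0,1]$, which is positive definite. Finally, the density of $\Pi_1$ is semialgebraic. ∎

### E.2 An invariant region

Put $\iota=k\log_N2\in(0,1]$, so that $2^\ell=R^\iota$.

**Lemma 7.** *For suitable $Q$ and $c_*$, there are $c_2>0$ and closed sets $\Omega_x$ containing the centered ball of radius $c_2$, such that the following hold for all $\theta\in\Omega_x$.*

1. *$\|\nabla J(\theta)\|\ge c_2\,\delta(\theta)^{1+1/(2k)}$.*
2. *If $0<\bar\eta\le1/(4L)$, $\bar\eta\|\mathbf d\|\le c_2$ and $\|\mathbf d-\nabla J(\theta)\|\le c_2(1+\|\theta\|)^{\iota-2k-1}$, then $\theta+\bar\eta\mathbf d\in\Omega_x$.*

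*Proof.* **The gap in location and scale.** We have $\delta=\Delta(m-x,\sigma)$, where $\Delta(\mu,\sigma)=\mathbb E\phi(\mu+\sigma Z)$. Fix $\bar\delta$ with $\max_{\|x\|\le1}\Delta(x,1)<\bar\delta<1$.

Write $(\mu,\sigma)=r(\hat\mu,\hat\sigma)$ with $(\hat\mu,\hat\sigma)$ a unit vector, and let $X=\|\hat\mu+\hat\sigma Z\|$. Then

$$\frac{\Delta}{r^2}=\mathbb E\frac{X^2}{1+r^2X^2},\qquad\frac{r\,\partial_r\Delta}{r^2}=\mathbb E\frac{2X^2}{(1+r^2X^2)^2}.$$

As $r\to\infty$, $\Delta$ increases to $1$, uniformly in the direction by Dini's theorem. So $r$ is bounded on $\{\Delta\le\bar\delta\}$. Both expectations are positive and continuous, including at $r=0$. By compactness, on $\{\Delta\le\bar\delta\}$ we have

$$cr^2\le\Delta\le Cr^2,\qquad r\,\partial_r\Delta\ge c_0\Delta.\tag{14}$$

Also $|\partial_\sigma\Delta|\le2q\sigma$, because $\mathbb EZ=0$ and $\|\nabla^2\phi\|\le2$.

**The region.** Set $K=\max\{1,8q/c_0\}$ and

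$$\Omega_x=\{\theta:\ \delta_x(\theta)\le\min\{\bar\delta,K\omega^2\}\}.$$

At $\theta=0$ we have $\omega=1$ and $\delta=\Delta(-x,1)$. Both constraints are strict there, uniformly in $x$, so $\Omega_x$ contains a fixed ball.

Let $z=(m-x,y)$. On $\Omega_x$, (14) gives $c\omega^2\le\delta\le K\omega^2$, $\|z\|\le C\omega\le C$ and $R\ge c$. Lemma 5 then gives $\|u\|\le C$. These constants do not depend on $Q$ or $c_*$. Choose $Q$ so that $\|u\|\le Q/2$ on $\Omega_x$.

**Two ascent estimates.** The pair $(z,\omega)$ is a system of local coordinates, with

$$u=\Psi_\ell^{-1}\big(z+(x,0)\big),\qquad\theta'=u\sqrt{\frac{1+R^2}{Q^2-\|u\|^2}}.$$

Consider a velocity with $\dot z=z$ and $\dot\omega\in\{0,\omega\}$. On $\Omega_x$, Lemma 5 gives $\|\partial_\ell\Psi_\ell\|\le C\omega$ and $\|(D_u\Psi_\ell)^{-1}\|\le C\omega^{-1}R^{-\iota}$. Hence $\|\dot u\|\le CR^{-\iota}$.

For $\dot\omega=\omega$, we get $\|\dot\theta\|\le CR/c_*$, while $\dot\delta\ge c_0\delta$ by (14). So $\|\nabla J\|\ge c\,c_*\delta/R$. Since $R\le(K/\delta)^{1/(2k)}$, item 1 follows.

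For $\dot\omega=0$, we get $\|\dot\theta\|\le CR^{1-\iota}$ and $\dot\delta\ge c_0\delta-2q\omega^2$. Therefore

$$\delta\ge K\omega^2/2\quad\Longrightarrow\quad\|\nabla J\|\ge c_1R^{\iota-1}\delta,\tag{15}$$

with $c_1$ independent of $c_*$. Choose $c_*$ so small that $4kc_*\le\frac34c_1R^\iota$ on $\Omega_x$.

**Invariance.** Let $l=\bar\eta\|\mathbf d\|$ be the length of the step. For small $c_2$, each of $\delta$, $\delta/\omega^2$ and $R$ changes by a factor of at most $2$ along the step. So the first constraint can fail only if $\delta\ge\bar\delta/2$ at $\theta$, and the second only if $\delta\ge K\omega^2/2$ at $\theta$.

In either case $\|\nabla J\|\ge cR^{\iota-2k-1}$. In the first case this follows from item 1 and $R\ge c$, and in the second from (15). As $R\le1+\|\theta\|$, a small $c_2$ ensures that $\|\mathbf d-\nabla J\|\le\|\nabla J\|/2$. Then (7) gives

$$\delta(\theta+\bar\eta\mathbf d)\le\delta-\tfrac38\bar\eta\big(\|\nabla J\|^2+\|\mathbf d\|^2\big)\le\delta-\tfrac34\,l\,\|\nabla J\|.$$

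This preserves the first constraint. In the second case, $\log\delta$ falls by at least $\frac34c_1lR^{\iota-1}$. Since $\|\nabla\log R\|\le c_*/R$, the quantity $\log\omega^2$ falls by at most $4kc_*l/R$. By the choice of $c_*$, the ratio $\delta/\omega^2$ does not increase. ∎

### E.3 End of the proof of Theorem 5

By Lemma 7, exact gradient ascent from $0$ with small steps stays in the closed set $\Omega_x$. So does its limit, the gradient flow. This proves item 1.

For item 2, choose $b\in[2\alpha,\,k/(k+1))$ such that

$$(1-b)(2k+1-\iota)\le1+b.\tag{16}$$

This is possible because (16) is strict at $b=k/(k+1)$. Use the notation of Appendix C, and let $\tau$ be the first time that $\theta_t\notin\Omega_x$. Until the last line, constants are independent of $\gamma_0\le\min\{1,1/(4L)\}$.

For $t<\tau$, Lemma 7 and Young's inequality give

$$\frac{\delta_t}{1+\lambda_t}-\tfrac12\|\nabla J(\theta_t)\|^2\le C(1+\lambda_t)^{-1-k/(k+1)}.$$

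By (8) and $b<k/(k+1)$, the right side multiplied by $w_t\gamma_t$ has sum at most $C$. Thus (10) yields $\mathbb E\sum_{t<\tau}w_t\gamma_t\|d_t\|^2\le C$. Consequently, the positive increments in (9) before time $\tau$ have total expectation at most $C\gamma_0$. Also $\mathbb EY_0\le C\gamma_0$.

By optional stopping and Markov's inequality, there is $A=C/p_0$ such that, with probability at least $1-p_0$,

$$\sum_{t<\tau}w_t\gamma_t\|d_t\|^2\le A,\qquad\sup_{t<\tau}V_t\le A,\qquad\sup_{t<\tau}Y_t\le A\gamma_0.\tag{17}$$

We claim that (17) forces $\tau=\infty$ when $\gamma_0$ is small. Let $t<\tau$.

If $\lambda_t\le\sqrt{\gamma_0}$, then (11) gives $\|\theta_{t+1}\|\le2\sqrt A\,\gamma_0^{1/4}\le c_2$. So $\theta_{t+1}\in\Omega_x$.

If $\lambda_t>\sqrt{\gamma_0}$, then (11) and (17) give

$$\gamma_t\|d_t\|\le\sqrt{A\gamma_0},\qquad\|e_t\|^2\le2A\sqrt{\gamma_0}\,(1+\lambda_t)^{-1-b},\qquad1+\|\theta_t\|\le C_A(1+\lambda_t)^{(1-b)/2}.$$

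By (16), $\|e_t\|\le C_A'\gamma_0^{1/4}(1+\|\theta_t\|)^{\iota-2k-1}$. For small $\gamma_0$, Lemma 7 again gives $\theta_{t+1}\in\Omega_x$.

Hence $\tau=\infty$ on the event (17), and there $\delta_t\le A/w_{t-1}\le Ct^{-\alpha}$ for all $t\ge1$. ∎

## F Technical Lemmas

### F.1 Proof of Lemma 1

Let $1<k<n/q$.

**A planar fold.** Let $\mathcal I=\mathbb R\times(-2,2)$. Take a smooth unit-speed curve $\mathbf c$ with nondecreasing first coordinate, made of alternately ascending and descending vertical segments joined by copies of one fixed U-turn. Let $\mathbf n$ be its left unit normal. Choose the U-turn so wide that the curvature is at most $1/4$, the map

$$S_1(a,y)=\mathbf c(a)+y\,\mathbf n(a)$$

embeds $\mathcal I$, and the horizontal period is an integer $P$. The singular values of $DS_1$ then lie in $[1/2,3/2]$.

For any large integer $M$, choose the length of the vertical segments so that $\mathbf c(a+PM)=\mathbf c(a)+(P,0)$. After vertical centering, $S_1$ maps into $\mathbb R\times(-PM,PM)$.

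The map $S_0(a,y)=(a/M,y)$ is joined to $S_1$ by a smooth family of embeddings $S_\zeta$ with the same periodicity and the same bound on the range. To see this, first narrow the strip. Next move its axis through the convex combinations of $(a/M,0)$ and $\mathbf c(a)$, carrying a thin normal tube along. Finally widen the tube. The intermediate axes are embedded because their first coordinate has positive derivative. Compactness modulo the period gives a common tube radius.

**Folding in $\mathbb R^n$.** For $i\le q$, let $F_\zeta^{(i)}$ apply $S_\zeta$ successively to the coordinate pairs $(u_i,u_j)$, for $j=q+1,\dots,n$, and then divide the whole vector by $PM$. This embeds $\{\|u^\perp\|_\infty<2\}$ in the interior of $\mathcal C$. Put

$$F_\zeta=F_\zeta^{(q)}\circ\dots\circ F_\zeta^{(1)},\qquad N=P^qM^n.$$

Then $F_0(Nu)=(u^\parallel,M^{n-q}u^\perp)$, and each map $u\mapsto F_\zeta(Nu)$ commutes with integer translations of $u^\parallel$.

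Precede this family by a linear stretch of $u^\perp$. We obtain an isotopy of embeddings of $\mathbb T^q\times(-2/N,2/N)^{n-q}$ into $\mathbb T^q\times(-1,1)^{n-q}$ that starts at the inclusion. By the isotopy extension theorem (Hirsch, 1976, Section 8.1), it agrees on $\mathbb T^q\times[-1/N,1/N]^{n-q}$ with a compactly supported isotopy of the ambient manifold that starts at the identity.

Extend the ambient isotopy by the identity and lift it to $\mathbb R^n$. Let $h_\zeta$ be the inverse maps, reparameterized to be constant near both ends. Properties 1 and 2 follow from compact support and periodicity.

If $\Phi(u)\in\mathcal C$, then $u=F_1(\Phi(u))$. The singular values of $D\Phi(u)$ therefore lie in $[2^{-nq}(PM)^q,\,2^{nq}(PM)^q]$. Since $q<n/k$, this interval is contained in $[2,N^{1/k}]$ for large $M$. ∎

### F.2 A convex test function

**Lemma 8.** *Let $W\subset\mathbb R^d$ be nonempty, bounded and open. There is a smooth convex function $U$ on $\mathbb R^d$ with $\|\nabla U\|\le C(\operatorname{vol}W)^{1/d}$ and*

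$$U(z+h)\ge U(z)+\langle\nabla U(z),h\rangle+\tfrac12\mathrm e^{-\|h\|}\,h^\top\nabla^2U(z)h\qquad\text{for all }z,h.$$

*Moreover, $\operatorname{tr}\nabla^2U(z)\ge c$ whenever the unit ball around $z$ lies in $W$. The constants depend only on $d$.*

*Proof.* By Brenier (1991), the gradient of some convex function $U_0$ transports Lebesgue measure on $W$ to Lebesgue measure on the centered ball of equal volume. Replace $U_0$ by the supremum of its affine minorants with slopes in that ball. It is unchanged on $W$, and is now globally $C(\operatorname{vol}W)^{1/d}$-Lipschitz.

By the change of variables theorem of McCann (1997), the Alexandrov Hessian of $U_0$ has determinant $1$ almost everywhere on $W$. Its trace there is at least $d$. The distributional Hessian $D^2U_0$ is a positive semidefinite measure that dominates the Alexandrov Hessian.

Set $U=U_0*\varphi$, where $\varphi$ is the probability density proportional to $\exp(-\sqrt{1+\|z\|^2})$. The gradient and trace bounds follow at once. Since $\varphi(z+h)\ge\mathrm e^{-\|h\|}\varphi(z)$, we have $\nabla^2U(z+h)\succeq\mathrm e^{-\|h\|}\nabla^2U(z)$. Taylor's formula gives the remaining inequality. ∎
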